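\documentclass{llncs}

\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\pagestyle{headings}
\mainmatter
\title{Preventing persistence in strategic contention with any number of players}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study anonymous contention resolution protocols for selfish players who start simultaneously and learn only the outcome of their own transmissions. Christodoulou, Gairing, Nikoletseas, Raptopoulos and Spirakis gave an age-based protocol for 3 players, with expected latency at most 2759, that a player prefers to every \emph{deadline} protocol, that is, to every protocol that always transmits after some fixed time. They left open larger numbers of players and the use of finite memory.

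For every known $n\ge 2$ we give an age-based protocol against which every deadline protocol has infinite expected latency. Its own expected latency can be made arbitrarily close to the best that age-based protocols achieve for obedient players, which is $(e/2+o(1))n$, and is below 5 for $n=3$. We also determine exactly when one age-based protocol can deter all deadline deviations for every number of players from $m$ to $n$. The threshold for $n/m$ tends to $e/(e-1)$.

With finite memory, an age-based protocol can deter all deadlines up to any given bound, but it cannot deter all deadlines. Among protocols that need not be age-based, for known $n\ge3$, exactly $\lfloor n/2\rfloor+1$ states are necessary and sufficient to combine linear expected latency with infinite expected latency for every deadline deviator. With unbounded memory, a single protocol, which is not age-based, does this for all $n\ge2$ at once.
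\end{abstract}

\section{Introduction}

In \emph{contention resolution}, each of $n$ users has one packet to send over a shared slotted channel. A packet gets through only in a slot in which nobody else transmits. The classical remedy is for every user to transmit with small probability. A selfish user, however, can exploit the restraint of the others by transmitting all the time. If the others transmit with probability $1/n$, such a \emph{persistent} user succeeds in fewer than $e$ slots on average, whereas obedience would cost her $\Theta(n)$ slots.

Fiat, Mansour and Nadav~\cite{FMN} treated this situation as a game in which each player minimizes her expected latency. They obtained an equilibrium that finishes in linear time with high probability, provided that all players hear whether each slot was idle, successful or a collision. Christodoulou, Gairing, Nikoletseas, Raptopoulos and Spirakis~\cite{ESA} turned to \emph{acknowledgment-based} protocols, where a player hears only about her own attempts. They found an equilibrium with finite expected latency for two players. They also proved that no such equilibrium is \emph{age-based}, that is, given by a fixed sequence of transmission probabilities.

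In~\cite{SAGT} the same authors asked whether an age-based protocol can at least discourage persistence, whether it starts at once or after a deadline. They showed that it can for three players. Their protocol has expected latency at most 2759, and every deadline protocol has infinite expected latency against it. They expected the idea to extend beyond three players, but doubted that it would work for large $n$. They also asked whether $n$-player age-based protocols with finite memory can prevent persistence.

\subsection{Our Contribution}

Call an anonymous protocol \emph{deadline-proof} for $n$ players if its expected latency is finite and no player can lower her expected latency by unilaterally switching to a deadline protocol. Call it \emph{strongly deadline-proof} if, moreover, every such switch gives her infinite expected latency. The protocol of~\cite{SAGT} is strongly deadline-proof for 3 players.

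For $n\ge2$, define the age-based protocol $\cP^{(n)}$ as follows. In each of the first $8n^2$ slots, transmit with probability $1/n$. Then proceed in rounds $j=1,2,\ldots$. Round $j$ consists of one slot with transmission probability $3/4$, followed by $\lceil(1-4^{1-n})^{-j}\rceil$ slots with transmission probability $1-2^{-t}$, where $t$ is the number of the current slot.

Let $\OPT_n$ be the infimum of the expected latency over all anonymous age-based protocols for $n$ players, with no incentive constraint. Our main result says that persistence can be prevented for every $n$, at an arbitrarily small cost.

\begin{theorem}\label{thm:main}
Let $n\ge2$.
\begin{enumerate}
\item[(a)] The protocol $\cP^{(n)}$ is strongly deadline-proof for $n$ players. Its expected latency is less than $(e-1)n+2$, and less than $5$ if $n=3$.
\item[(b)] For every $\varepsilon>0$, some age-based protocol is strongly deadline-proof for $n$ players and has expected latency at most $\OPT_n+\varepsilon$. Moreover,
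\[
\tfrac e2(n-1)\le\OPT_n\le\tfrac e2\,n+O(n^{3/4}).
\]
\end{enumerate}
\end{theorem}

These protocols depend on $n$. The next theorem determines exactly how well the number of players has to be known. We use the convention $0^0=1$.

\begin{theorem}\label{thm:range}
Let $2\le m\le n$ and $d=n-m$. The following are equivalent.
\begin{enumerate}
\item[(i)] Some age-based protocol is deadline-proof for every number of players in $\{m,\ldots,n\}$.
\item[(ii)] Some age-based protocol is strongly deadline-proof, with expected latency at most $en+1$, for every number of players in $\{m,\ldots,n\}$.
\item[(iii)] $n\,d^{\,d}>(d+1)^{d+1}$.
\end{enumerate}
\end{theorem}

Since $ed<(d+1)^{d+1}/d^d<e(d+1)$, condition (iii) holds if $n\le\frac e{e-1}(m-1)$ and fails if $n\ge\frac e{e-1}m$. As a small example, one age-based protocol can serve both 4 and 5 players, but none can serve both 3 and 4.

We then settle the question of memory. An $s$-state protocol is a randomized automaton with $s$ states and no other clock (see Section~\ref{sec:model}).

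\begin{theorem}\label{thm:memory}
Let $2\le m\le n$.
\begin{enumerate}
\item[(a)] For all $t_0$, $M$ and $\varepsilon>0$, there is a finite-state age-based protocol for $n$ players with expected latency at most $\OPT_n+\varepsilon$, against which every protocol with deadline at most $t_0$ has expected latency at least $M$.
\item[(b)] No finite-state age-based protocol is deadline-proof for $n$ players.
\item[(c)] There is an $s$-state protocol, not required to be age-based, that is strongly deadline-proof for every number of players in $\{m,\ldots,n\}$ if and only if $n<2\min\{s,m-1\}$. In that case it can be chosen to have expected latency $O(n)$. In particular, for $m=n\ge3$ the least number of states is $\lfloor n/2\rfloor+1$.
\end{enumerate}
\end{theorem}

Thus the finite-memory question of~\cite{SAGT} has a positive answer for the persistent protocol itself, and a negative answer for the class of all deadline protocols. If neither restriction is imposed, the players need no knowledge of their number.

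\begin{theorem}\label{thm:universal}
There is a single anonymous acknowledgment-based protocol that, for every $n\ge2$, is strongly deadline-proof for $n$ players and has expected latency at most $108n$. It is neither age-based nor finite-state.
\end{theorem}

As in~\cite{SAGT}, our guarantees concern deadline deviations and expected latency. We do not claim that our protocols are equilibria.

The idea of separating useful slots by geometrically growing stretches of collisions is due to~\cite{SAGT}, and Section~\ref{sec:protocol} builds on it. We tune the growth rate to the deviator's probability of failure, and we attach the resulting sequence to the end of an arbitrary efficient protocol. The converse direction rests on Lemma~\ref{lem:necessary}, which shows that an age-based protocol can deter all deadlines \emph{only} through an infinite expected wait.

\subsection{Other Related Work}

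Random access with a fixed transmission probability goes back to ALOHA~\cite{Abr}. For obedient players who start together, linear finishing time is achievable with acknowledgments alone, even when $n$ is unknown~\cite{BFHKL}. Cai et al.~\cite{Cai} give recent bounds for obedient players with adversarial starting times, and survey that literature.

On the strategic side, Christodoulou, Ligett and Pyrga~\cite{CLP} allow transmission costs and assume that the number of transmitters in each slot is announced. For $n\ge3$, the paper~\cite{ESA} contains an age-based equilibrium that finishes in linear time with high probability. Its expected latency is infinite, so it is not deadline-proof in our sense. Christodoulou, Melissourgos and Spirakis~\cite{CMS} give acknowledgment-based equilibria with finite expected latency for up to four players on two channels and up to five players on three channels. Chionas, Chlebus, Kowalski and Krysta~\cite{CCKK} study deterministic protocols under a different solution concept, in which an adversary selects the participants.

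\section{Model}\label{sec:model}

\noindent\textbf{Game Structure.} We use the game of~\cite{ESA,SAGT}. There are $\ell\ge2$ players and slots $t=1,2,\ldots$. We write $\ell$ for the actual number of players and keep $m$ and $n$ for the bounds on it that a protocol may use. Initially everybody is \emph{pending}. In each slot, each pending player transmits or stays quiet. A player who transmits alone \emph{succeeds} and leaves. In all other cases nobody leaves. A player observes nothing except her own success.

\smallskip
\noindent\textbf{Transmission protocols.} A pending player knows only her own past actions, so she may make all her random choices in advance. We therefore identify a \emph{protocol} with a probability distribution on \emph{plans} $x\in\{0,1\}^{\mathbb N}$. A player with plan $x$ transmits in slot $t$ if she is pending and $x_t=1$. Plans are drawn independently, and they remain defined after their owners have left. All our protocols are \emph{anonymous}: every obedient player uses the same distribution.

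A protocol $\cP$ is \emph{age-based} if the entries $x_t$ are independent. We then write $\cP_t=\Pr(x_t=1)$. A \emph{deadline protocol} with deadline $t_0$ has $x_t=1$ for all $t\ge t_0$, so it is a mixture of finitely many plans that are eventually~1. The \emph{persistent} protocol has deadline~1.

An \emph{$s$-state protocol} generates its plan by a machine with $s$ states. The initial state may be random. In every slot, the current state alone determines the joint distribution of the action and the next state. A protocol is \emph{finite-state} if it is an $s$-state protocol for some $s$.

\smallskip
\noindent\textbf{Individual utility.} Fix one player, Alice, and let $T\le\infty$ be the slot in which she succeeds. We write $L_\ell(g\mid f)$ for her \emph{expected latency} $\E[T]$ when she uses $g$ and the other $\ell-1$ players use $f$, and we put $L_\ell(f)=L_\ell(f\mid f)$.

\smallskip
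\noindent\textbf{Preventing persistence.} A protocol $f$ with $L_\ell(f)<\infty$ is \emph{deadline-proof} for $\ell$ players if $L_\ell(\cD\mid f)\ge L_\ell(f)$ for every deadline protocol $\cD$. It is \emph{strongly deadline-proof} if $L_\ell(\cD\mid f)=\infty$ for every such $\cD$.

\smallskip
We use two elementary facts throughout. First, if all plans agree in the first $t$ slots, then nobody succeeds in those slots. Second, for integers $1\le k\le\kappa$,
\begin{equation}\label{eq:basic}
\Bigl(1-\frac1\kappa\Bigr)^{k-1}\ge\frac1e .
\end{equation}

\section{An $n$-player protocol that prevents persistence}\label{sec:protocol}

Fix $2\le m\le n$. We construct a protocol for all numbers of players from $m$ to $n$. Theorem~\ref{thm:main} is the case $m=n$.

A \emph{block} is a nonempty sequence $B=(p_1,\ldots,p_b)$ of numbers in $(0,1)$. Put
\[
\sigma=\prod_{i=1}^b\bigl(1-(1-p_i)^{m-1}\bigr),\qquad
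\beta=\max_{1\le k\le n}\ \prod_{i=1}^b\bigl(1-kp_i(1-p_i)^{k-1}\bigr).
\]
Both numbers lie in $(0,1)$. The first is the probability that a persistent player fails throughout the block against $m-1$ obedient players. The second bounds the probability that between $1$ and $n$ obedient players go through the block without a success. We call $B$ \emph{admissible} for $(m,n)$ if $\beta<\sigma$.

Let $\tau\ge1$, and let $\cQ$ be an age-based protocol with $\cQ_1,\ldots,\cQ_\tau\in(0,1)$. The protocol $\cP=\cP(\cQ,\tau,B)$ agrees with $\cQ$ in the first $\tau$ slots. The remaining slots form rounds $j=1,2,\ldots$. Round $j$ has $b$ slots with probabilities $p_1,\ldots,p_b$, followed by a \emph{gap} of $\lceil\sigma^{-j}\rceil$ slots. In a slot $t$ that belongs to a gap, $\cP_t=1-2^{-t}$.

Note that $0<\cP_t<1$ for all $t$. This matters for two players: if a gap used probability 1, a deviator could get rid of her only rival by staying quiet once.

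\subsection{Expected latency for a player with a deadline}

\begin{lemma}\label{lem:deviator}
For every $\ell\ge m$ and every deadline protocol $\cD$, we have $L_\ell(\cD\mid\cP)=\infty$.
\end{lemma}

\begin{proof}
It suffices to treat a fixed plan $x$ of Alice with $x_t=1$ for $t\ge t_0$. Choose a round $j_0$ that starts after slot $t_0$. With some probability $c>0$, all other plans agree with $x$ until round $j_0$ starts. On this event all $\ell$ players are then pending.

From that time on Alice always transmits, so nobody can leave before her. If she is pending in slot $t$, she therefore succeeds with probability $(1-\cP_t)^{\ell-1}\le(1-\cP_t)^{m-1}$. In a gap this is at most $2^{-t}$. Let $\gamma=\prod_{t\ge1}(1-2^{-t})>0$. For $j\ge j_0$, Alice is pending at the end of round $j$ with probability at least $c\gamma\sigma^{j}$. The gap of round $j$ has at least $\sigma^{-j}$ slots, so
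\[
\E[T]\ge\sum_{j\ge j_0}c\gamma\sigma^j\cdot\sigma^{-j}=\infty.
\]
This proves the lemma. \qed
\end{proof}

\subsection{Expected latency when all players use $\cP(\cQ,\tau,B)$}

For an admissible block, define
\begin{equation}\label{eq:W}
W=\frac{b+2}{1-\sigma}\left(\frac{1-\beta}{\sigma-\beta}\right)^{n}.
\end{equation}
This number depends on neither $\cQ$ nor $\tau$.

\begin{lemma}\label{lem:obedient}
Let $B$ be admissible and $\ell\le n$. Let $\Pr_{\cQ}$ refer to the game in which all $\ell$ players use $\cQ$. Then
\begin{equation}\label{eq:graft}
L_\ell(\cP)\le\sum_{t=0}^{\tau-1}\Pr\nolimits_{\cQ}(T>t)+W\Pr\nolimits_{\cQ}(T>\tau).
\end{equation}
\end{lemma}

\begin{proof}
The sum equals $\E[\min\{T,\tau\}]$. Condition on any history of the first $\tau$ slots after which Alice is pending. We show that the expected remaining time is at most $W$.

Let $G$ be the round in which the last player succeeds. Whatever happened earlier, a round that starts with a pending player contains a success with probability at least $1-\beta$. Hence $G$ is stochastically dominated by a sum of $n$ independent geometric variables with parameter $1-\beta$. Since $\beta<\sigma<1$,
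\[
\E[\sigma^{-G}]\le\Bigl(\sum_{i\ge1}(1-\beta)\beta^{i-1}\sigma^{-i}\Bigr)^n=\left(\frac{1-\beta}{\sigma-\beta}\right)^n.
\]
Round $j$ has at most $(b+2)\sigma^{-j}$ slots. So the first $G$ rounds have at most $(b+2)\sigma^{-G}/(1-\sigma)$ slots in total. Taking expectations gives the bound $W$. \qed
\end{proof}

\begin{corollary}\label{cor:graft}
Suppose that some block is admissible for $(m,n)$. Let $\varepsilon>0$, and let $\cQ$ be any age-based protocol with $L_\ell(\cQ)<\infty$ for $m\le\ell\le n$. Then there is an age-based protocol $\cP$ that, for all these $\ell$, is strongly deadline-proof and satisfies $L_\ell(\cP)\le L_\ell(\cQ)+\varepsilon$.
\end{corollary}

\begin{proof}
Choose $\tau$ so that $W\Pr_{\cQ}(T>\tau)<\varepsilon$ for each of these $\ell$. The right side of~\eqref{eq:graft} is then less than $L_\ell(\cQ)+\varepsilon$. It is a polynomial in $\cQ_1,\ldots,\cQ_\tau$. So the strict inequalities persist for some perturbation $\cQ'$ of $\cQ$ whose first $\tau$ probabilities lie in $(0,1)$. Apply Lemmas~\ref{lem:deviator} and~\ref{lem:obedient} to $\cP(\cQ',\tau,B)$. \qed
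\end{proof}

\subsection{Feasibility}

Let $d=n-m$. The maximum of $p(1-p)^d$ on $[0,1]$ is $d^d/(d+1)^{d+1}$, attained at $p=1/(d+1)$. So condition (iii) of Theorem~\ref{thm:range} is equivalent to
\begin{equation}\label{eq:cond}
np(1-p)^{n-m}>1\quad\text{for some }p\in[0,1].
\end{equation}

\begin{lemma}\label{lem:feasible}
If \eqref{eq:cond} holds, then some block is admissible for $(m,n)$. If $m=n$, the one-slot block $(3/4)$ is admissible.
\end{lemma}

\begin{proof}
Let $m=n$ and $B=(3/4)$. Then $\sigma=1-4\cdot4^{-n}$. Since $3k4^{-k}$ decreases in $k\ge1$, we have $\beta=1-3n4^{-n}$. As $3n>4$, the block is admissible.

Now let $d\ge1$, $p=1/(d+1)$ and $q=1-p$. Put $\phi(k)=kpq^{k-m}$. By assumption $\phi(n)>1$, that is, $n>(d+1)(1+1/d)^d\ge2(d+1)$. Hence $m>d+1$ and $\phi(m)=mp>1$. Since $\log\phi$ is concave, $\phi(k)>1$ for all $m\le k\le n$. In other words,
\[
\beta_0:=\max_{m\le k\le n}\bigl(1-kpq^{k-1}\bigr)<1-q^{m-1}=:\sigma_0 .
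\]

It remains to deal with $k<m$. For an integer $h\ge2$, let $B$ consist of one slot with probability $p$, followed by $h^{2m-3}$ slots with probability $1-h^{-2}$. By Bernoulli's inequality,
\[
\sigma=\sigma_0\bigl(1-h^{-(2m-2)}\bigr)^{h^{2m-3}}\ge\sigma_0(1-1/h).
\]
With $1\le k<m$ players, each added slot has success probability
\[
k(1-h^{-2})h^{-2(k-1)}\ge\tfrac12h^{-(2m-4)}.
\]
Therefore $\beta\le\max\{\beta_0,e^{-h/2}\}$, which is less than $\sigma$ for large $h$. \qed
\end{proof}

The last ingredient concerns obedient players only. It is proved in Appendix~\ref{app:opt}.

\begin{lemma}\label{lem:opt}
For $n\ge2$, we have $\frac e2(n-1)\le\OPT_n\le\frac e2n+O(n^{3/4})$.
\end{lemma}

\begin{proof}[of Theorem~\ref{thm:main}]
For (b), apply Corollary~\ref{cor:graft} with $m=n$ and $\varepsilon/2$ to a protocol $\cQ$ with $L_n(\cQ)\le\OPT_n+\varepsilon/2$. Lemma~\ref{lem:feasible} supplies the block, and Lemma~\ref{lem:opt} gives the estimate of $\OPT_n$.

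For (a), first let all players use a constant probability $p\in(0,1)$. The expected number of slots with exactly $k$ pending players is $1/(kp(1-p)^{k-1})$. Each such slot adds $k$ to the sum of the latencies. By symmetry, Alice's expected latency is
\begin{equation}\label{eq:aloha}
\frac1{np}\sum_{k=1}^n(1-p)^{1-k}.
\end{equation}
Let $\cQ$ be the constant protocol with $p=1/n$. Then \eqref{eq:aloha} gives
\[
L_n(\cQ)=n\Bigl(\frac n{n-1}\Bigr)^{n-1}-n+1<(e-1)n+1,\qquad L_3(\cQ)=\frac{19}4 .
\]
We have $\cP^{(n)}=\cP(\cQ,8n^2,(3/4))$, so Lemma~\ref{lem:deviator} applies to it. Bernoulli's inequality gives $(1-\frac4{3n})^{n/2}\ge\frac13$, and hence
\[
W=3\cdot4^{n-1}\Bigl(1-\frac4{3n}\Bigr)^{-n}\le7\cdot4^n .
\]
By~\eqref{eq:basic}, $\Pr_{\cQ}(T>8n^2)\le(1-\frac1{en})^{8n^2}\le e^{-8n/e}\le16^{-n}$. Lemma~\ref{lem:obedient} now yields $L_n(\cP^{(n)})\le L_n(\cQ)+7\cdot4^{-n}$, which implies both bounds. \qed
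\end{proof}

\section{The exact range of an age-based protocol}

We now show that no age-based protocol covers a wider range than the construction above. We start from the impossibility theorem of~\cite[Theorem~5]{ESA}, in the following form. Since we need a deviation that is profitable from the start of the game, Appendix~\ref{app:noeq} gives a proof along the lines of theirs.

\begin{lemma}[\cite{ESA}]\label{lem:noeq}
Let $\ell\ge2$, and let $\cP$ be age-based with $L_\ell(\cP)<\infty$. Then $L_\ell(g\mid\cP)<L_\ell(\cP)$ for some protocol $g$.
\end{lemma}

For an age-based protocol $\cP$ and $t\ge0$, put
\[
R_\ell(t)=\sum_{v\ge t}\ \prod_{u=t+1}^{v}\bigl(1-(1-\cP_u)^{\ell-1}\bigr),
\]
where an empty product is 1. This is the expected wait, after slot $t$, for a slot in which $\ell-1$ independent plans are all 0.

\begin{lemma}\label{lem:necessary}
If an age-based protocol $\cP$ is deadline-proof for $\ell\ge2$ players, then $R_\ell(t)=\infty$ for some $t$.
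\end{lemma}

\begin{proof}
Suppose that $R(t)=R_\ell(t)$ is finite for all $t$. We first show, as in the Abel--Dini theorem on series, that
\begin{equation}\label{eq:dini}
\sum_{t\ge0}\frac1{R(t)}=\infty .
\end{equation}
If $\cP_{t+1}=0$ then $R(t)=1$. So we may assume that there is a $t_1$ with $\cP_u>0$ for all $u>t_1$. For $t\ge t_1$, let $S(t)=\prod_{u=t_1+1}^t(1-(1-\cP_u)^{\ell-1})>0$ and $U(t)=\sum_{v\ge t}S(v)=S(t)R(t)<\infty$. The function $U$ is decreasing, so for every $t_2\ge t_1$,
\[
\sum_{t\ge t_2}\frac1{R(t)}=\sum_{t\ge t_2}\frac{S(t)}{U(t)}\ge\sum_{t\ge t_2}\frac{S(t)}{U(t_2)}=1 .
\]
The tails of the series do not tend to zero, which proves~\eqref{eq:dini}.

Take $g$ from Lemma~\ref{lem:noeq}, and let $\pi_t=\Pr(T>t)$ when Alice uses $g$. Then $\sum_t\pi_t=L_\ell(g\mid\cP)<\infty$. Together with~\eqref{eq:dini}, this gives $\liminf_t\pi_tR(t)=0$.

Let $\cD^t$ be the deadline protocol that follows $g$ for $t$ slots and always transmits afterwards. If Alice uses $\cD^t$ and is pending after slot $t$, she succeeds at the latest in the next slot in which all other plans are 0. The entries of those plans after slot $t$ are independent of the past. Hence
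\[
L_\ell(\cD^t\mid\cP)\le L_\ell(g\mid\cP)+\pi_tR(t).
\]
For a suitable $t$ this is less than $L_\ell(\cP)$, a contradiction. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:range}]
Clearly (ii) implies (i). By~\eqref{eq:basic}, the constant protocol $1/n$ has expected latency at most $en$ for every $\ell\le n$. So (iii) implies (ii) by Lemma~\ref{lem:feasible} and Corollary~\ref{cor:graft}.

Finally, let $\cP$ be as in (i). Alice is pending as long as nobody has succeeded, so
\begin{equation}\label{eq:first}
\sum_{v\ge0}\ \prod_{u=1}^v\bigl(1-n\cP_u(1-\cP_u)^{n-1}\bigr)\le L_n(\cP)<\infty .
\end{equation}
All factors are positive, because $n\ge2$. Dividing by the first $t$ of them gives
\[
\sum_{v\ge t}\ \prod_{u=t+1}^v\bigl(1-n\cP_u(1-\cP_u)^{n-1}\bigr)<\infty\qquad\text{for every }t.
\]
If (iii) fails, then so does~\eqref{eq:cond}, and $n\cP_u(1-\cP_u)^{n-1}\le(1-\cP_u)^{m-1}$ for all $u$. The last sum is then an upper bound on $R_m(t)$. So $R_m(t)$ is finite for every $t$, contrary to Lemma~\ref{lem:necessary}. \qed
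\end{proof}

\section{Protocols with finite memory}

Fix a finite-state protocol and let its machine run forever. Call a tuple of states \emph{reachable} if there is a slot $t$ at whose start each of these states has positive probability. Start independent copies of the machine from the states of a tuple, and call a slot \emph{silent} if all copies output 0 in it. The tuple is \emph{blocking} if, almost surely, no slot is silent.

\begin{lemma}\label{lem:block}
Suppose that no reachable tuple of $r$ states is blocking. Then there is a constant $C$ such that, from every reachable tuple of $r$ states, the expected wait for a silent slot is at most $C$.
\end{lemma}

\begin{proof}
There are finitely many tuples. So there are $u$ and $\eta>0$ such that, from every reachable tuple, one of the next $u$ slots is silent with probability at least $\eta$. The tuple occupied after these slots is almost surely reachable again. Thus $C=u/\eta$ works. \qed
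\end{proof}

\subsection{Age-based protocols}

\begin{proof}[of Theorem~\ref{thm:memory}(a) and (b)]
(a) Take $\cP$ from Theorem~\ref{thm:main}(b) with $\varepsilon/2$. Let $\cP'$ follow $\cP$ for $t$ slots and use probability $1/n$ afterwards. This requires $t+1$ states. By~\eqref{eq:basic},
\[
L_n(\cP')\le L_n(\cP)+en\Pr\nolimits_{\cP}(T>t),
\]
which is at most $\OPT_n+\varepsilon$ for large $t$. For a plan $x$ with deadline at most $t_0$, the latency $L_n(x\mid\cP')$ is at least the expectation of $\min\{T,t\}$ when $x$ is played against $\cP$. This tends to $L_n(x\mid\cP)=\infty$ as $t$ grows. There are finitely many such plans, so one large $t$ works for all of them.

(b) Let $\cP$ be finite-state and age-based, with $L_n(\cP)<\infty$. The products in~\eqref{eq:first} tend to zero and have positive factors. Hence $\sum_un\cP_u(1-\cP_u)^{n-1}$ diverges, and so does $\sum_u(1-\cP_u)^{n-1}$. By the second Borel--Cantelli lemma, $n-1$ independent plans almost surely have infinitely many silent slots. So no reachable tuple of $n-1$ states is blocking. Lemma~\ref{lem:block} gives $R_n(t)\le C$ for all $t$. By Lemma~\ref{lem:necessary}, $\cP$ is not deadline-proof. \qed
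\end{proof}

\begin{remark}
To beat only the persistent protocol, at the price of a large latency, one needs no counter at all. For the constant probability $p=1/\sqrt n$, the latency~\eqref{eq:aloha} equals $(1-(1-p)^n)(1-p)^{1-n}$, while a persistent player has expected latency $(1-p)^{1-n}$. The scale $1/\sqrt n$ also appears in the time-independent equilibrium of~\cite{FMN}.
\end{remark}

\subsection{A cyclic counter with a random start}

\begin{proof}[of Theorem~\ref{thm:memory}(c)]
\emph{Necessity.} Let $n\ge2\min\{s,m-1\}$, and let $f$ be an $s$-state protocol with $L_n(f)<\infty$. Suppose that some tuple of $m-1$ states is blocking and is reachable at slot $t$. Let $Z$ be the set of states that occur in it. Then $2|Z|\le n$.

For each $u\ge1$, the probability that the $u$-th slot is silent is zero. This probability is a product over the copies. So there is a state $z_u\in Z$ from which the machine almost surely outputs 1 in its $u$-th step.

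For each $z\in Z$, fix a run of the first $t-1$ slots that has positive probability and ends in $z$. Divide the $n$ players into groups of size at least two, one group for each $z\in Z$. With positive probability, every player follows the run of her group. Then nobody succeeds before slot $t$. In slot $t-1+u$ the whole group of $z_u$ transmits, so nobody succeeds later either. This contradicts $L_n(f)<\infty$.

Hence no reachable tuple of $m-1$ states is blocking. By Lemma~\ref{lem:block}, a persistent player has finite expected latency against $m-1$ others. So $f$ is not strongly deadline-proof for $m$ players.

\smallskip
\emph{Sufficiency.} Let $n<2\min\{s,m-1\}$ and $w=\lfloor n/2\rfloor+1$. Then $2\le w\le\min\{s,m-1\}$ and $n\le2w-1$. Each player picks a residue class modulo $w$ uniformly at random, which we say she \emph{owns}. She transmits with probability 1 in the slots of her class and with probability $1/n$ in all others. A counter modulo $w$ with a random initial value implements this with $w$ states. Let $m\le\ell\le n$.

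Suppose that Alice has deadline $t_0$. There are $\ell-1\ge w\ge2$ other players. With positive probability, they own all $w$ classes, and all of them transmit in every slot before $t_0$. Then nobody succeeds before $t_0$. Afterwards every slot is used both by Alice and by an owner, so nobody ever succeeds. Thus $\Pr(T=\infty)>0$.

Now suppose that everybody obeys, and condition on the chosen classes. Split time into frames of $w$ slots. Since $\ell<2w$, at the start of any frame some class has at most one pending owner. If somebody is pending, then by~\eqref{eq:basic} the slot of that class, or an earlier slot of the frame, brings a success with probability at least $1/(en)$. So, for every choice of classes, the conditional expectation of $T$ is at most $en^2w$.

For typical classes we can do better. Let $F$ be the number of classes owned by none of Alice's rivals. By~\eqref{eq:basic},
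\[
\E[F]=w(1-1/w)^{\ell-1}\ge w(1-1/w)^{2(w-1)}\ge w/e^2 .
\]
Changing the class of one rival changes $F$ by at most 1. The bounded differences inequality~\cite{McD} therefore gives $\Pr(F\le\E[F]-a)\le\exp(-2a^2/(\ell-1))$ for $a>0$. In particular, $\Pr(F<w/(2e^2))\le\exp(-w/(4e^4))$.

In each slot of these $F$ classes, independently and with probability at least $1/(en)$, Alice's plan is 1 and all other plans are 0. So, if $F\ge1$, the conditional expectation of $T$ is at most $w(en/F+1)$. Since $n/2<w<n$, we conclude that
\[
\E[T]\le2e^3n+w+en^2w\exp\bigl(-w/(4e^4)\bigr)=O(n).
\]
This completes the proof. \qed
\end{proof}

For three players the protocol uses one bit of memory. It alternates between the probabilities $1$ and $1/3$, and a fair coin decides which comes first.

\section{A protocol for an unknown number of players}

One jamming rival is enough to stop a persistent player, but it takes two to stop the obedient players. We exploit this by giving each player a jamming period of infinite mean, chosen so that the second longest of these periods has finite mean.

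Divide time into phases $i=1,2,\ldots$, where phase $i$ has $12\cdot2^i$ slots. Each player privately draws independent integers $A$ and $J$ with
\[
\Pr(A=a)=2^{-a}\quad(a\ge1),\qquad\Pr(J\ge j)=2^{-j}\quad(j\ge0).
\]
If $A\le i\le J$, she \emph{jams} in phase $i$, that is, she transmits in every slot. Otherwise she transmits with probability $2^{-i}$ in each slot of the phase, as in ordinary exponential backoff.

\begin{proof}[of Theorem~\ref{thm:universal}]
Let Alice use a plan $x$ with $x_t=1$ for $t\ge t_0$, and let phase $a$ start after slot $t_0$. Fix a rival, Bob. Consider the event that Bob draws $A=a$ and that his plan agrees with $x$ before phase $a$. It has some probability $c>0$, and it is independent of his $J$. If it occurs and his $J$ is at least $j\ge a$, then the two plans agree up to the end of phase $j$. Neither Alice nor Bob has succeeded by then, whatever the others do. Hence $\E[T]\ge\sum_{j\ge a}c\,2^{-j}\cdot12\cdot2^j=\infty$.

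Now let all $n$ players obey. Let $J^*$ be the second largest of their values $J$, counted with multiplicity. Then $\Pr(J^*\ge j)\le\frac12n^24^{-j}$. Put $\lambda=\lceil\log_2n\rceil$ and $I=\max\{J^*+1,\lambda\}$. Since $1\le2^\lambda/n\le2$,
\[
\E[2^I]\le2^\lambda+\sum_{j\ge\lambda}2^{j+1}\cdot\tfrac12n^24^{-j}=2^\lambda+2n^22^{-\lambda}\le3n .
\]

Condition on all the draws of $A$ and $J$, and on any history after which Alice is pending at the start of a phase $i\ge I$. At most one player jams in this phase, and $n\le2^i$. By~\eqref{eq:basic}, a pending jammer succeeds in each slot with probability at least $1/e\ge2^{-i}/e$. So the probability that a jammer is still pending after the first half of the phase is at most $e^{-6/e}<1/8$. If no jammer is pending, Alice, while pending, succeeds in each slot with probability at least $2^{-i}/e$. She then fails throughout the second half with probability less than $1/8$. Thus she remains pending after the phase with probability at most $1/4$.

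Given the draws, her expected latency is therefore at most
\[
\sum_{i<I}12\cdot2^i+\sum_{r\ge0}12\cdot2^{I+r}4^{-r}\le36\cdot2^I .
\]
It follows that $\E[T]\le108n$. By Theorems~\ref{thm:range} and~\ref{thm:memory}(c), a protocol with these properties can be neither age-based nor finite-state. \qed
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:opt}}\label{app:opt}

Let $K_t$ be the number of players pending after slot $t$, with $K_0=n$. By symmetry, $\Pr(T>t)=\E[K_t]/n$.

\subsubsection{Lower bound.}
Consider an age-based protocol with finite expected latency. Let $N_k$ be the number of slots that start with exactly $k$ pending players. Almost surely, exactly one of these slots is successful. For $k\ge2$, each of them is successful with probability at most
\[
\max_p\,kp(1-p)^{k-1}=\Bigl(1-\frac1k\Bigr)^{k-1}\le\frac{k}{e(k-1)} .
\]
Hence $k\,\E[N_k]\ge e(k-1)$, and $\E[T]=\frac1n\sum_{k=1}^nk\,\E[N_k]\ge\frac e2(n-1)$.

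\subsubsection{Upper bound.}
By~\eqref{eq:aloha}, $\OPT_n$ is finite for every $n$, so we may assume that $n$ is large. Put
\[
\tau=\lfloor en-n^{3/4}\rfloor,\qquad y_t=en-t,\qquad\kappa_t=n-\lfloor t/e\rfloor .
\]
For $t\le\tau$ we have $\kappa_t\ge y_t/e\ge2$. Use probability $1/\kappa_t$ in slot $t+1$ for $0\le t<\tau$, and probability $1/n$ after slot $\tau$.

Let $Z_t=K_t-y_t/e$. Then $Z_0=0$. The increment $\Delta_t=Z_{t+1}-Z_t$ equals $1/e-1$ if slot $t+1$ is successful, and $1/e$ otherwise. Suppose that $t<\tau$ and $Z_t>0$. Then $D=K_t-\kappa_t=\lfloor Z_t\rfloor$ is a nonnegative integer. By~\eqref{eq:basic} and Bernoulli's inequality, slot $t+1$ is successful with probability
\[
\frac{K_t}{\kappa_t}\Bigl(1-\frac1{\kappa_t}\Bigr)^{\kappa_t-1}\Bigl(1-\frac1{\kappa_t}\Bigr)^{D}
\ge\frac1e\Bigl(1-\frac D{\kappa_t}\Bigr)\ge\frac1e-\frac{Z_t}{y_t}.
\]
So, given such a history, the expectation of $\Delta_t$ is at most $Z_t/y_t$.

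Write $z_+=\max\{z,0\}$ and $V_t=\E[(Z_t)_+^2]$. For all real $z$ and $\delta$ we have $(z+\delta)_+^2\le z_+^2+2z_+\delta+\delta^2$. Since $|\Delta_t|\le1$, it follows that
\[
V_{t+1}\le(1+2/y_t)V_t+1\qquad(t<\tau).
\]
Also $(1+2/y)(y-1)^2\le y^2$ for $y\ge1$. Therefore $y_{t+1}^2V_{t+1}\le y_t^2V_t+(en)^2$, and so $V_t\le(en)^3/y_t^2$ for $t\le\tau$. Consequently
\[
\E[K_t]\le\frac{y_t}e+\frac{(en)^{3/2}}{y_t}\qquad(0\le t\le\tau).
\]
In particular $\E[K_\tau]=O(n^{3/4})$, because $n^{3/4}\le y_\tau<n^{3/4}+1$. By~\eqref{eq:basic}, a player who is pending after slot $\tau$ needs at most $en$ further slots in expectation. Altogether,
\begin{align*}
\E[T]&\le\frac1n\sum_{t=0}^{\tau-1}\E[K_t]+en\cdot\frac{\E[K_\tau]}n\\
&\le\frac{(en+1)^2}{2en}+O(\sqrt n\log n)+O(n^{3/4})=\frac e2\,n+O(n^{3/4}).
\end{align*}
This completes the proof. \qed

\section{Proof of Lemma~\ref{lem:noeq}}\label{app:noeq}

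The argument follows~\cite{ESA}. Let $L=L_\ell(\cP)<\infty$, and suppose that $L_\ell(g\mid\cP)\ge L$ for all $g$. For a finite 0-1 word $x$, let $\cP^x$ be the protocol that plays $x$ and then follows $\cP$ in the later slots. Call $x$ \emph{possible} if it has positive probability as a prefix of a plan of $\cP$. The number $L$ is a weighted average of $L_\ell(\cP^x\mid\cP)$ over the possible words of any given length. Hence
\begin{equation}\label{eq:indiff}
L_\ell(\cP^x\mid\cP)=L\quad\text{for every possible word }x .
\end{equation}

Call slot $t$ \emph{free} if $0<\cP_t<1$, and \emph{forced} if $\cP_t=1$. There are infinitely many free slots. Otherwise all plans would coincide with positive probability, and $L$ would be infinite.

There are also infinitely many forced slots. Otherwise, take a possible word $x$ that extends beyond all of them. Then $x0^r$ is possible for every $r$. With some probability $c>0$, all other plans begin with $x$, so $L_\ell(\cP^{x0^r}\mid\cP)\ge cr$. For large $r$ this contradicts~\eqref{eq:indiff}.

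Let $v$ be the first forced slot after the $(\ell-1)$-th free slot, and let $u$ be the last free slot before $v$. All slots strictly between $u$ and $v$ have probability 0. Let $x$ be the word of length $v-1$ that is 1 in the forced slots and in slot $u$, and 0 elsewhere. Then $x1$ is possible. We compare $\cP^{x1}$ with $\cP^{x0}$, using the same random choices for both.

If Alice is pending at the start of slot $v$, then she collided in slot $u$, so at least one rival is pending too. If at least two are pending, slot $v$ is a collision under both protocols, and her latencies agree. If exactly one is pending, he leaves in slot $v$ under $\cP^{x0}$ and stays under $\cP^{x1}$. Under $\cP^{x0}$, Alice then succeeds at her next transmission. Under $\cP^{x1}$, she succeeds no earlier, and with positive probability strictly later, since the rival's plan may agree with hers up to and including that transmission.

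The case of exactly one rival has positive probability. It occurs when one rival's plan begins with $x$ and, for $i=1,\ldots,\ell-2$, the plan of the $i$-th remaining rival begins with $x$ changed to 1 in the $i$-th free slot. Therefore
\[
L_\ell(\cP^{x0}\mid\cP)<L_\ell(\cP^{x1}\mid\cP)=L,
\]
which is a contradiction. \qed

\end{document}
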